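# A Galois Criterion for Solvability by Monotone Weighted Linear Complementarity Problems and Its Application to Market Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract:** Weighted linear complementarity problems (WLCPs) were proposed as a framework for computing economic equilibria. Many algorithms for them assume monotonicity, and it has not been clear how much modeling power this assumption costs. This paper answers the question for exact formulations. A real number is a coordinate of the unique solution of a monotone WLCP with rational data if and only if it is algebraic and all its conjugates are real. A criterion on the Galois group then decides whether a real algebraic number can be reached by finitely many monotone WLCPs, arithmetic operations and radicals. We apply it to markets with rational data and CES utilities with a common exponent $\rho$, rational or $-\infty$. Equilibrium prices can be reached for all Fisher markets exactly when $\rho\in\{1,0,-1,-\infty\}$, and for all exchange economies with positive endowments exactly when $\rho\in\{1,0,-1\}$. Without monotonicity every real algebraic number occurs, and a class of always solvable WLCPs is FIXP-complete.

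**Keywords:** Weighted linear complementarity problems; Monotonicity; Market equilibrium; Galois group; FIXP

## 1 Introduction

Given $P,Q\in\mathbb R^{(n+m)\times n}$, $R\in\mathbb R^{(n+m)\times m}$, $a\in\mathbb R^{n+m}$ and a weight vector $w\ge0$, the weighted linear complementarity problem (WLCP) of Potra [17] asks for $(x,s,y)\in\mathbb R^n\times\mathbb R^n\times\mathbb R^m$ with

$$x\ge0,\quad s\ge0,\quad Px+Qs+Ry=a,\quad xs=w. \tag{1.1}$$

Products and powers of vectors are taken componentwise. The interest in (1.1) comes from economics. The linear Fisher market is a monotone WLCP, and this yields efficient interior-point methods [2, 17, 22]. Such methods were later extended to sufficient WLCPs [18].

Another line of work removes monotonicity. Tang and Zhou [19, 20] gave Gauss-Newton and Levenberg-Marquardt methods that do not assume it. The recent paper [23], which is the starting point of the present one, gives a two-step Levenberg-Marquardt method whose accumulation points are stationary and whose local rate is cubic under an error bound. That paper is motivated by economic equilibria and regards monotonicity as a limitation. However, the Fisher market that it mentions and the problems that it tests are all monotone. Moreover, a problem with a nonmonotone formulation might have a monotone one in more variables. This raises a basic question: which equilibrium problems can be formulated as monotone WLCPs, and what is gained by dropping monotonicity?

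We study this question for exact formulations of arbitrary finite size, and prove the following.

1. The coordinates of uniquely solvable monotone WLCPs are exactly the numbers that are totally real over the field of the data. Allowing column sufficient problems adds nothing. Violating monotonicity in one direction gives all real algebraic numbers (Theorems 2.1 and 2.2).
2. There is a necessary and sufficient condition, in terms of the Galois group and complex conjugation, for a real algebraic number to be obtainable from a finite sequence of monotone WLCPs, arithmetic operations and radicals (Theorem 3.1).
3. Consider markets with rational data and constant elasticity of substitution (CES), with a common exponent $\rho$ that is rational or $-\infty$. Equilibrium prices are obtainable for all Fisher markets if and only if $\rho\in\{1,0,-1,-\infty\}$. They are obtainable for all exchange economies with positive endowments if and only if $\rho\in\{1,0,-1\}$ (Theorem 4.1).
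4. WLCPs with $s=Mx+q$, where $M\ge0$ has unit diagonal, are always solvable and are FIXP-complete (Theorem 5.1).

Thus monotonicity excludes all but four of these families of Fisher markets, although each family is described by a convex program [11].

The closest earlier work is as follows. An unweighted linear complementarity problem with rational data has a rational solution if it has any, so irrational equilibria rule out such formulations (see [10]). This test does not apply to (1.1). Varchenko [21] proved that a product of positive powers of real affine functions has only real critical points, and De Loera, Sturmfels and Vinzant [9] used this for the central curve of a linear program. Theorem 2.1 extends this reality property to nonsymmetric column sufficient problems and zero weights. The converse uses a classical partial fraction expansion, as in [13]. Bajaj [4] used Galois theory to show that some optimization problems cannot be solved by radicals. That is not enough here, because monotone WLCPs produce numbers with arbitrarily large symmetric Galois groups. Universality and completeness results are known for three-player games [5, 12] and Leontief exchange economies [14]. To our knowledge, the characterization, the criterion and the classification above are new.

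Sect. 2 determines what a single WLCP can express, and Sect. 3 proves the Galois criterion. Sect. 4 classifies the CES markets. Sect. 5 treats nonmonotone problems, and Sect. 6 concludes.

## 2 Totally real solutions

Let

$$\mathcal N:=\{(u,v)\in\mathbb R^n\times\mathbb R^n \mid Pu+Qv+R\eta=0\text{ for some }\eta\in\mathbb R^m\}.$$

The WLCP is *monotone* if $u^Tv\ge0$ on $\mathcal N$. It is *column sufficient* if $(u,v)\in\mathcal N$ and $uv\le0$ imply $uv=0$. Monotone problems and the sufficient problems of [18] are column sufficient.

Throughout, $K$ is a subfield of $\mathbb R$. A WLCP is *over* $K$ if all its data lie in $K$. A number is *totally real over* $K$ if it is algebraic over $K$ and all complex roots of its minimal polynomial over $K$ are real. These numbers form a field. Any finite set of them lies in a finite Galois extension of $K$ contained in $\mathbb R$.

**Theorem 2.1** *Every solvable column sufficient WLCP over $K$ has a solution whose coordinates are totally real over $K$.*

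*Proof* The solution set is nonempty and is defined by polynomial equations and inequalities over $K$. By Tarski's transfer principle, it contains a point $z=(x,s,y)$ whose coordinates are algebraic over $K$. Let $I:=\{i\mid w_i>0\}$.

Let $(\tilde x,\tilde s,\tilde y)$ be the image of $z$ under any $K$-embedding of $K(z)$ into $\mathbb C$. Then

$$P\tilde x+Q\tilde s+R\tilde y=a,\qquad \tilde x\tilde s=w.$$

The data are real, so $u:=\operatorname{Im}\tilde x$ and $v:=\operatorname{Im}\tilde s$ satisfy $(u,v)\in\mathcal N$. If $i\notin I$, then $\tilde x_i=0$ or $\tilde s_i=0$, and hence $u_iv_i=0$. If $i\in I$, then $\tilde s_i=w_i/\tilde x_i$, which gives

$$v_i=-\frac{w_i}{|\tilde x_i|^2}\,u_i. \tag{2.1}$$

Thus $uv\le0$, and column sufficiency yields $uv=0$. By (2.1), $u_i=v_i=0$ for $i\in I$. Since the embedding was arbitrary, $x_i$ and $s_i$ are totally real over $K$ for all $i\in I$.

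Let $K'$ be the field that these numbers generate over $K$. Fix the variables $x_i,s_i$ with $i\in I$ at these values. For each $i\notin I$, fix at zero one of $x_i,s_i$ that vanishes at $z$. The remaining conditions in (1.1) form a feasible system of linear equations and inequalities over $K'$. By Fourier-Motzkin elimination, it has a solution in $K'$. $\square$

**Remark 2.1** The conclusion also holds when $w>0$ and the linear equations are $s=Mx+q$ with a $P_0$-matrix $M$. In that case (2.1) gives $(M+D)u=0$ for a positive diagonal matrix $D$, so $u=0$.

The next theorem gives the converse.

**Theorem 2.2** *Let $\alpha\in\mathbb R$ be algebraic of degree $d\ge2$ over $K$. Then there is a WLCP over $K$ with $n=d-1$, $m=1$ and $w>0$ that has a unique solution, and this solution has $y=\alpha$. Moreover:*

(a) *if $\alpha$ is totally real over $K$, the WLCP can be chosen monotone;*

(b) *in all cases, it can be chosen so that $u^Tv\ge0$ on a subspace of $\mathcal N$ of codimension at most one.*

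*Proof* Let $f$ be the monic minimal polynomial of $\alpha$, and let $r_1<\dots<r_{d-1}$ be rational. No $r_i$ is a root of $f$, so

$$\frac{f(t)}{\prod_i(t-r_i)}=t-c-\sum_{i=1}^{d-1}\frac{\beta_i}{t-r_i},\qquad \beta_i=-\frac{f(r_i)}{\prod_{j\ne i}(r_i-r_j)}\ne0, \tag{2.2}$$

with $c,\beta_i\in K$. Put $\epsilon_i:=\operatorname{sgn}(\alpha-r_i)$ and consider the WLCP

$$x,s\ge0,\quad x_i=\epsilon_i(y-r_i),\quad y-c=\sum_i\epsilon_i\operatorname{sgn}(\beta_i)s_i,\quad x_is_i=|\beta_i|. \tag{2.3}$$

By (2.2), its solutions correspond one-to-one to the roots $y$ of $f$ in the component of $\mathbb R\setminus\{r_1,\dots,r_{d-1}\}$ that contains $\alpha$. For $(u,v)\in\mathcal N$ we have

$$u_i=\epsilon_i\eta,\qquad \eta=\sum_i\epsilon_i\operatorname{sgn}(\beta_i)v_i,\qquad u^Tv=\eta\sum_i\epsilon_iv_i. \tag{2.4}$$

**Case 1.** Suppose that $\alpha$ is totally real. Choose one $r_i$ between each pair of consecutive roots of $f$. Then (2.3) has a unique solution. The sign of $f(r_i)$ is $(-1)^{d-i}$, and that of $\prod_{j\ne i}(r_i-r_j)$ is $(-1)^{d-1-i}$. Hence every $\beta_i$ is positive, and (2.4) gives $u^Tv=\eta^2\ge0$.

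**Case 2.** Otherwise $d\ge3$. Choose $r_1<\alpha<r_2$ so that $\alpha$ is the only root of $f$ in $(r_1,r_2)$. Again the solution is unique. By (2.4), $u^Tv=0$ on the subspace where $\eta=0$. $\square$

An element $\alpha\in K$ is obtained trivially from the monotone problem $x=s$, $y=\alpha$, $xs=1$. So the coordinates of uniquely solvable monotone WLCPs over $K$ are exactly the totally real numbers over $K$.

## 3 A Galois criterion

A formulation may require some processing of the data and of the answer, and a method may solve several WLCPs in succession. The following definition allows all of this.

**Definition 3.1** Let $\Omega(K)$ be the smallest subfield $\Omega$ of $\mathbb R$ that contains $K$ and has the following two properties.

(i) If $\alpha\in\Omega$ is positive and $k\ge1$ is an integer, then $\alpha^{1/k}\in\Omega$.

(ii) If a monotone WLCP over $\Omega$ has a unique solution, then its coordinates lie in $\Omega$.

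The elements of $\Omega(K)$ are called *solvable by monotone WLCPs* over $K$.

**Lemma 3.1** *The field $\Omega=\Omega(K)$ has the following properties.*

(a) *It contains every number that is totally real over $\Omega$. Every solvable column sufficient WLCP over $\Omega$ has a solution in $\Omega$.*

(b) *Every $\alpha\in\Omega$ lies in the last field of a tower $K=K_0\subseteq\dots\subseteq K_r\subseteq\mathbb R$ in which each step is a finite Galois extension or adjoins a real root of a positive element.*

(c) *The field $\Omega(\sqrt{-1})$ has no nontrivial finite abelian extension.*

*Proof* Part (a) follows from Theorems 2.2 and 2.1 with $\Omega$ in place of $K$.

For (b), both kinds of step are preserved by taking the compositum with a real field. Hence the union of all such towers is a field. It satisfies (i), and by Theorem 2.1 it satisfies (ii). So it contains $\Omega$.

For (c), let $\zeta=|\zeta|e^{\sqrt{-1}\theta}$ be a nonzero element of $\Omega(\sqrt{-1})$, with any choice of $\theta$. By (i), the numbers $|\zeta|$, $|\zeta|^{1/k}$ and $\cos\theta$ lie in $\Omega$. Let $T_k$ be the Chebyshev polynomial of degree $k$. All roots of $T_k(t)-\cos\theta$ are real, so $\cos(\theta/k)\in\Omega$ by (a). Then $\sin(\theta/k)\in\Omega$ by (i). Thus $\Omega(\sqrt{-1})$ contains all $k$-th roots of its elements, including all roots of unity. By Kummer theory it has no nontrivial finite cyclic extension, and (c) follows. $\square$

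**Remark 3.1** Consider any finite procedure that starts from numbers in $K$ and uses arithmetic operations, comparisons, real radicals and an exact solver for column sufficient WLCPs. The problems may be chosen adaptively, may have any size and may have many solutions. Suppose that the procedure is correct whichever solutions the solver returns. By Lemma 3.1(a), the solver may always answer in $\Omega(K)$, and then the output lies in $\Omega(K)$. Hence a problem with no solution in $\Omega(K)$ admits no such procedure.

For a subgroup $H$ of a group $G$ and $\iota\in G$, let $[H,\iota]$ be the subgroup generated by the commutators $h\iota h^{-1}\iota^{-1}$ with $h\in H$. Recall that $H$ is *perfect* if it equals its commutator subgroup.

**Theorem 3.1** *Let $\alpha\in\mathbb R$ be algebraic over $K$, and let $E\subseteq\mathbb C$ be the splitting field of its minimal polynomial. Let $G=\operatorname{Gal}(E/K)$, and let $\iota\in G$ be complex conjugation. Then $\alpha$ is solvable by monotone WLCPs over $K$ if and only if it is fixed by every perfect subgroup $H\subseteq G$ with $[H,\iota]=H$.*

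*Proof* We identify automorphisms of fields containing $E$ with their restrictions to $E$.

**Part 1 (necessity).** Let $\alpha\in\Omega(K)$, and take a tower as in Lemma 3.1(b). Put $G_j:=\operatorname{Gal}(EK_j/K_j)\subseteq G$. Since $K_j$ is real, $\iota\in G_j$. Let $H$ be perfect with $[H,\iota]=H$. We show by induction that $H\subseteq G_j$. This is clear for $j=0$.

Suppose that $H\subseteq G_j$. Let $F$ be the normal closure of $K_{j+1}$ over $K_j$, and put $G':=\operatorname{Gal}(EF/F)$. Then $G'\subseteq G_{j+1}$, the group $G'$ is normal in $G_j$, and $G_j/G'$ is a quotient of $\operatorname{Gal}(F/K_j)$.

If the step is Galois, then $F=K_{j+1}$ is real, so $\iota\in G'$. Normality gives $H=[H,\iota]\subseteq G'$. If the step adjoins a radical, then $G_j/G'$ is solvable. The perfect group $H$ has trivial image in it, so again $H\subseteq G'$.

Thus $H\subseteq G_r$. Since $\alpha\in K_r$, the group $H$ fixes $\alpha$.

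**Part 2 (sufficiency).** Write $\Omega=\Omega(K)$ and put

$$\Gamma:=\operatorname{Gal}(E\Omega/\Omega),\qquad H:=\operatorname{Gal}\big(E\Omega(\sqrt{-1})/\Omega(\sqrt{-1})\big).$$

If $\sqrt{-1}\notin E\Omega$, then $H=\Gamma$. Otherwise $H$ has index two in $\Gamma$ and does not contain $\iota$. In both cases $H$ is normal in $\Gamma$, and $\Gamma$ is generated by $H$ and $\iota$. By Lemma 3.1(c), $H$ is perfect.

The conjugates of $\iota$ in $\Gamma$ generate a normal subgroup. Its fixed field is a real Galois extension of $\Omega$, and so equals $\Omega$ by Lemma 3.1(a). Hence these conjugates generate $\Gamma$.

The subgroup $[H,\iota]$ lies in $H$ and is normal in $\langle H,\iota\rangle=\Gamma$. In $\Gamma/[H,\iota]$ the image of $\iota$ is central, and its conjugates generate the group. So this quotient is cyclic, and the perfect group $H$ has trivial image in it. Therefore $[H,\iota]=H$.

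By assumption, $H$ fixes $\alpha$. So does $\iota$, because $\alpha$ is real. Thus $\Gamma$ fixes $\alpha$, which means that $\alpha\in\Omega$. $\square$

From now on we write $\Omega:=\Omega(\mathbb Q)$.

**Corollary 3.1** *Let $f\in\mathbb Q[t]$ have degree $d\ge5$, Galois group $S_d$ and a nonreal root. Then no root of $f$ lies in $\Omega$.*

*Proof* The alternating group $A_d$ is simple, perfect and transitive on the roots. Its centralizer in $S_d$ is trivial, and $\iota\ne1$. So $[A_d,\iota]$ is a nontrivial normal subgroup of $A_d$, and hence equals $A_d$. Apply Theorem 3.1. $\square$

To produce such polynomials, we use two classical results. The uniform position theorem [3, Ch. III, §1] states that the monodromy group of the general hyperplane section of an irreducible complex projective curve of degree $d$ is $S_d$. Hilbert's irreducibility theorem [15, Ch. 9] implies that, for a separable polynomial over $\mathbb Q(b_1,\dots,b_N)$, the rational specializations of $b$ that preserve the degree and the Galois group are dense in $\mathbb R^N$.

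**Lemma 3.2** *Let $f_1,\dots,f_N\in\mathbb Q[t]$ have no common root and maximum degree $d\ge5$. Suppose that $t\mapsto[f_1(t):\dots:f_N(t)]$ is injective outside a finite subset of $\mathbb C$. Suppose also that, for some $b^0\ge0$, the polynomial $\sum_ib_i^0f_i$ has degree $d$ and a nonreal root. Then there are rational vectors $b>0$ arbitrarily close to $b^0$ for which $\sum_ib_if_i$ has no root in $\Omega$.*

*Proof* The map is birational onto an irreducible curve of degree $d$. The roots of $\sum_ib_if_i$ correspond to the section of this curve by the hyperplane with coefficients $b$. The monodromy group is the Galois group of this polynomial over $\mathbb C(b)$, so that group is $S_d$. The Galois group over $\mathbb Q(b)$ contains it and is therefore $S_d$ as well.

For all $b$ near $b^0$, the polynomial has degree $d$ and a nonreal root. By Hilbert's theorem, we can choose such a $b$ that is positive and rational and gives the group $S_d$. Now apply Corollary 3.1. $\square$

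A first consequence is that one convex quadratic constraint is already too much for monotone WLCPs.

**Corollary 3.2** *There is a strictly convex quadratic function on $\mathbb R^3$ and an ellipsoid, both with rational coefficients, such that the minimizer over the ellipsoid does not lie in $\Omega^3$.*

*Proof* For $(b_0,b_1,b_2,b_3)$ near $(1,2,2,2)$, minimize $\sum_{i=1}^3b_i(i\xi_i^2/2-\xi_i)$ subject to $\sum_{i=1}^3b_i\xi_i^2\le b_0$. The constraint is active, so $\xi_i=1/(t+i)$, where $t>0$ satisfies

$$\sum_{i=1}^3\frac{b_i}{(t+i)^2}=b_0. \tag{3.1}$$

Put $f_0:=\prod_{i=1}^3(t+i)^2$ and $f_i:=-f_0/(t+i)^2$. These polynomials have no common root, and their ratios determine $t$. Equation (3.1) is equivalent to the equation $\sum_{i=0}^3b_if_i=0$ of degree six.

At $b=(1,2,2,2)$, the left side of (3.1) is at least $2$ on $[-3,-1]$ and has nonzero derivative outside this interval. So there are only two real roots, and both are simple. Lemma 3.2 gives a rational $b$ with $t\notin\Omega$, and hence $\xi_1\notin\Omega$. $\square$

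## 4 Markets with CES utilities

Consider $N$ agents and $L$ goods, each in unit supply. Agent $i$ owns $W_{ij}$ of good $j$, so that $\sum_iW_{ij}=1$. The utility of agent $i$ for a bundle $\xi\ge0$ is

$$\Big(\sum_j\kappa_{ij}\xi_j^\rho\Big)^{1/\rho}\ \ (\rho\le1,\ \rho\ne0),\qquad \prod_j\xi_j^{\kappa_{ij}}\ \ (\rho=0),\qquad \min_j\frac{\xi_j}{\kappa_{ij}}\ \ (\rho=-\infty),$$

where $j$ ranges over the goods with $\kappa_{ij}>0$. The values $\rho=1,0,-\infty$ give linear, Cobb-Douglas and Leontief utilities.

**Assumption A** (a) The exponent $\rho$ is common to all agents, and is rational or $-\infty$.

(b) The endowments $W_{ij}$ are positive and rational.

(c) The matrix $A=(\kappa_{ij})$ is nonnegative and rational, with no zero row or column.

A nonzero price vector $p\ge0$ is an *equilibrium* if the agents can choose optimal bundles within their incomes $(Wp)_i$ so that demand is at most supply, with equality for goods of positive price. We normalize prices to sum to one unless stated otherwise. This model is called an *exchange economy*. A *Fisher market* is the special case $W_{ij}=b_i$, in which agent $i$ has the fixed budget $b_i$.

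For $-\infty<\rho<1$, put $\sigma:=1/(1-\rho)$, $c_{ij}:=\kappa_{ij}^\sigma$ and $C:=(c_{ij})$. Equilibrium prices are then positive, and agent $i$ spends on good $j$ in proportion to $c_{ij}p_j^{1-\sigma}$. So the equilibria are the positive solutions of

$$p_j=\sum_{i=1}^N(Wp)_i\,\frac{c_{ij}p_j^{1-\sigma}}{\sum_hc_{ih}p_h^{1-\sigma}},\qquad j=1,\dots,L. \tag{4.1}$$

We begin with the positive cases. The Leontief formulation below is the optimality system of a known convex program [7]. The substitution $q=\sqrt p$ for $\rho=-1$ is a case of the change of variables in [6].

**Lemma 4.1** *Under Assumption A, every Fisher market with $\rho=-\infty$ or $\rho=-1$ has an equilibrium in $\Omega^L$. It is obtained from one monotone WLCP, with $n=N+L$ or $n=N$ respectively.*

*Proof* For $\rho=-\infty$, let $\xi\in\mathbb R^N$ be the vector of utility levels. The equilibrium conditions are the monotone WLCP

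$$x=(\xi,p),\qquad s=(Ap,\ \mathbf 1-A^T\xi),\qquad w=(b,0).$$

It is solvable, being the optimality system of $\max\{\sum_ib_i\log\xi_i\mid A^T\xi\le\mathbf 1\}$.

For $\rho=-1$ we have $\sigma=1/2$. Substitution into (4.1) shows that $p=(C^Tx)^2$ is an equilibrium, up to normalization, whenever $x>0$ satisfies

$$x\,(CC^Tx)=W(C^Tx)^2. \tag{4.2}$$

Consider the monotone WLCP $s=CC^Tx$, $xs=b$. It is solved by the minimizer of $\frac12\|C^Tx\|^2-\sum_ib_i\log x_i$ over $x>0$, which exists because $C\ge0$ has no zero row. Any solution has $\|C^Tx\|^2=\sum_ib_i=1$ and thus satisfies (4.2).

In both cases the data lie in $\Omega$, and Lemma 3.1(a) applies. $\square$

In an exchange economy, the right side of (4.2) depends on $x$, so (4.2) is not a WLCP as it stands. We show by counting that it nevertheless has a totally real solution.

We use the $u$-resultant [8, Ch. 3]. For $N-1$ quadratic forms in $N$ variables, this is their resultant with the linear form $u^Tx$. It is a polynomial with integer coefficients in $u$ and the coefficients of the forms. It is nonzero as a polynomial in $u$ exactly when the forms have finitely many common projective zeros. In that case it is a constant multiple of $\prod_ku^Tx^{(k)}$, where $x^{(k)}$ runs over the $2^{N-1}$ zeros counted with multiplicity.

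**Lemma 4.2** *Under Assumption A, every exchange economy with $\rho=-1$ has an equilibrium that is totally real over $K=\mathbb Q(\{c_{ij}\})$. In particular, this equilibrium lies in $\Omega^L$.*

*Proof* The case $N=1$ follows from (4.2) with $x=1$, so let $N\ge2$. For $\tau\in[0,1]$, put

$$C_\tau:=\big[(1-\tau)C,\ \tau I\big],\qquad W':=\big[W,\ \tfrac1N\mathbf 1\mathbf 1^T\big],$$

and consider the system

$$x\,(C_\tau C_\tau^Tx)=W'(C_\tau^Tx)^2. \tag{4.3}$$

The columns of $W'$ sum to one, so the sum of these $N$ equations is an identity. Hence (4.3) is given by $N-1$ quadratic forms. For $\tau=0$ it is (4.2).

**Part 1.** Let $\tau>0$. We show that every open orthant $O$ of $\mathbb R^N$ contains a solution of (4.3).

Let $B$ be the convex hull of the columns of $W'$. It is a compact set of positive vectors with sum one. Since $C_\tau C_\tau^T$ is positive definite, for $b\in B$ the function

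$$\tfrac12\|C_\tau^Tx\|^2-\sum_ib_i\log|x_i|$$

has a unique minimizer $x(b)$ on $O$. By the implicit function theorem, $x(b)$ is continuous in $b$. It satisfies $x(b)\,(C_\tau C_\tau^Tx(b))=b$, and summing gives $\|C_\tau^Tx(b)\|^2=1$.

Therefore $b\mapsto W'(C_\tau^Tx(b))^2$ maps $B$ continuously into itself. By Brouwer's theorem it has a fixed point $b$, and then $x(b)$ solves (4.3).

Identifying opposite orthants, we obtain $2^{N-1}$ distinct real projective solutions. One of them is positive.

**Part 2.** Let $U(\tau,u)\in K[\tau,u]$ be the $u$-resultant of (4.3). For $\tau=1$ the system is $x_1^2=\dots=x_N^2$, which has finitely many projective solutions. So $U\ne0$, and we can write $U=\tau^hV$ with $V\in K[\tau,u]$ and $V(0,\cdot)\ne0$.

For all small $\tau>0$ we have $V(\tau,\cdot)\ne0$. The real solutions from Part 1 then account for all $2^{N-1}$ zeros. Thus

$$V(\tau,u)=\gamma(\tau)\prod_{k=1}^{2^{N-1}}u^Tx^{(k)}(\tau),$$

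with real unit vectors $x^{(k)}(\tau)$ and $x^{(1)}(\tau)>0$. Let $\tau\to0$ along a sequence on which these vectors converge. Their limits $x^{(k)}$ are nonzero, so $\gamma(\tau)$ converges too, and

$$V(0,u)=\gamma\prod_ku^Tx^{(k)},\qquad\gamma\ne0.$$

Let $x$ be the multiple of $x^{(1)}\ge0$ whose coordinates sum to one. It solves (4.2). Since $C^Tx\ne0$ and $W>0$, the right side of (4.2) is positive. Hence $x>0$, and $p=(C^Tx)^2/\|C^Tx\|^2$ is an equilibrium.

Finally, $u^Tx$ is a normalized linear factor of $V(0,\cdot)\in K[u]$, so $x$ is algebraic over $K$. Any $K$-conjugate of $x$ also gives a linear factor of $V(0,\cdot)$. It is thus proportional to some real vector $x^{(k)}$, and its coordinates sum to one, so it is real. Therefore $x$ and $p$ are totally real over $K$. Since $K\subseteq\Omega$, Lemma 3.1(a) gives $p\in\Omega^L$. $\square$

We turn to the negative cases.

**Lemma 4.3** *Let $\rho<1$ be rational with $\rho\notin\{0,-1\}$. Then there is a Fisher market satisfying Assumption A, with four agents and at most three goods, that has no equilibrium in $\Omega^L$.*

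*Proof* Write $\sigma=k/l$ in lowest terms, so that $\sigma\notin\{1,1/2\}$. In each case below, we reduce (4.1) to an equation

$$\sum_ib_i\frac{g_i(t)}{D_i(t)}=0 \tag{4.4}$$

in a variable $t$ that lies in $\Omega$ whenever the prices do. We then apply Lemma 3.2 to $f_i:=g_i\prod_{j\ne i}D_j$, and rescale $b$ to have sum one.

The $f_i$ have no common root provided that the $D_i$ are pairwise coprime, each $g_i$ is coprime to $D_i$, and the $g_i$ have no common root.

For injectivity, we shall have $g_i(t)/D_i(t)=\mu_t(c_i)$ for at least three distinct numbers $c_i$, where $\mu_t$ is a nonconstant Möbius function for all but finitely many $t$. A Möbius function is determined by three values. So, outside a finite set, the point $[f_i(t)]_i$ determines $\mu_t$ up to a factor, and hence determines its zero and its pole. It will suffice to check that these determine $t$.

**Case 1.** Suppose that $\sigma\ne2$. Take two goods and four agents with

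$$(\kappa_{i1},\kappa_{i2})=(\gamma_i^l,1),\qquad(\gamma_1,\dots,\gamma_4)=(2,\tfrac12,3,4).$$

Put $c_i:=\gamma_i^k$, $\nu:=l-k\ne0$ and $t:=(p_1/p_2)^{1/l}$. Equation (4.1) for the first good is

$$\sum_ib_i\left(\frac{c_it^\nu}{1+c_it^\nu}-\frac{t^l}{1+t^l}\right)=0.$$

For $t>0$ this is equivalent to (4.4) with

$$g_i=c_i-t^k,\qquad D_i=\begin{cases}1+c_it^\nu,&\nu>0,\\ t^{-\nu}+c_i,&\nu<0.\end{cases}$$

The $c_i$ are distinct, so the $D_i$ are pairwise coprime, and so are the $g_i$. A common root of $g_i$ and $D_i$ would satisfy $t^l=-1$ and hence $c_i=|t|^k=1$, which is false. The zero and the pole of $\mu_t$ are $t^k$ and $-t^{-\nu}$. They determine $t$ because $\gcd(k,\nu)=1$. Each $f_i$ has degree $d=k+3|\nu|$.

If $k\ge3$ or $|\nu|\ge2$, then $d\ge6$ and $f_1$ has a nonreal root. So we may take $b^0=(1,0,0,0)$.

Otherwise $k\le2$ and $|\nu|=1$. Since $\sigma\notin\{1/2,2\}$, this leaves only $\sigma=2/3$. Then $d=5$, $c_1=4$, $c_2=1/4$, and

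$$f_1+f_2=\tfrac14(1-t)(17+25t+17t^2)D_3D_4.$$

The quadratic factor has no real root, so we may take $b^0=(1,1,0,0)$.

**Case 2.** Suppose that $\sigma=2$. Take three goods, and scale budgets and prices to sum to two. Agent $4$ has budget $1$ and coefficients $(1,0,1)$. For $i=1,2,3$, agent $i$ has budget $b_i$ and coefficients $(1/(i+1),1,0)$, where $b_1+b_2+b_3=1$. Put $c_i:=1/(i+1)^2$ and $t:=p_3$.

The equation for good $3$ is $p_3=p_1/(p_1+p_3)$. Together with $p_1+p_2+p_3=2$, it gives $0<t<1$ and

$$p_1=\frac{t^2}{1-t},\qquad p_2=\frac{2-3t}{1-t}.$$

The equation for good $2$ is $p_2=\sum_{i=1}^3b_i\,p_1/(p_1+c_ip_2)$. This is (4.4), summed over $i=1,2,3$, with

$$D_i=t^2+c_i(2-3t),\qquad g_i=t^2(1-t)-(2-3t)D_i=t^2(2t-1)-c_i(2-3t)^2.$$

A common root of two of the $D_i$, or of two of the $g_i$, would have to be $t=2/3$, which is a root of none of them. The discriminant of $D_i$ is $9c_i^2-8c_i<0$. So $D_i$ has no real root, and it is therefore coprime to $g_i$. The zero of $\mu_t$ divided by its pole is $(1-2t)/(2-3t)$, which determines $t$.

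Each $f_i$ has degree $7$, and $f_1$ has nonreal roots because $D_2$ divides it. So Lemma 3.2 applies with $b^0=(1,0,0)$. $\square$

**Lemma 4.4** *There is an exchange economy with $\rho=-\infty$ satisfying Assumption A, with six agents and two goods, that has no equilibrium in $\Omega^2$.*

*Proof* Let $f(t):=1+t-t^5$. It is irreducible modulo $5$, and modulo $2$ it is the product of an irreducible quadratic and an irreducible cubic. So its Galois group is $S_5$. It has only one real root. By Corollary 3.1, this root is not in $\Omega$.

Define rational numbers $\beta_i$ by

$$\frac{f(t)}{\prod_{i=1}^6(1+it)}=\sum_{i=1}^6\frac{\beta_i}{1+it}. \tag{4.5}$$

Give agent $i$ the utility $\min\{\xi_1/i,\xi_2\}$ and positive rational endowments with $iW_{i2}-W_{i1}=\beta_i$. A rational change of units makes the supplies equal to one and multiplies the price ratio by a rational number, so we may work with the present units.

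At prices $(t,1)$ with $t>0$, the excess demand for good $1$ is

$$\sum_i\left(\frac{i(W_{i1}t+W_{i2})}{1+it}-W_{i1}\right),$$

which equals (4.5). At prices $(0,1)$ it is at least $\sum_i\beta_i=1$. At prices $(1,0)$, the excess demand for good $2$ is at least $-\sum_i\beta_i/i=1/720$. Thus both prices are positive at any equilibrium, and their ratio is the real root of $f$. $\square$

These lemmas give the classification.

**Theorem 4.1** *Let $\rho\le1$ be rational or $-\infty$, and consider markets satisfying Assumption A.*

(a) *Every Fisher market with exponent $\rho$ has equilibrium prices that are solvable by monotone WLCPs over $\mathbb Q$ if and only if $\rho\in\{1,0,-1,-\infty\}$.*

(b) *The same holds for every exchange economy with exponent $\rho$ if and only if $\rho\in\{1,0,-1\}$.*

*Proof* For $\rho=1$, an equilibrium with rational prices exists by Eaves [10]. For $\rho=0$, equation (4.1) says that $p$ is the stationary vector of a positive rational stochastic matrix, so $p$ is rational. The other positive cases are Lemmas 4.1 and 4.2. The negative cases are Lemmas 4.3 and 4.4, since every Fisher market is an exchange economy. $\square$

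**Remark 4.1** For an exchange economy with $\rho=-1$, the monotone WLCP comes from Theorem 2.2 and depends on the instance through a minimal polynomial. Its size may be exponential in $N$. The negative statements, on the other hand, exclude formulations of every finite size.

## 5 Nonmonotone problems

Theorem 2.2(b) shows that the algebraic obstruction disappears without monotonicity. We now show that small formulations become available too. A pair of weight one computes a reciprocal, and reciprocals compute products through the identities

$$u^2=\left(\frac1u-\frac1{u+1}\right)^{-1}-u,\qquad 2uv=(u+v)^2-u^2-v^2. \tag{5.1}$$

This device is taken from [1]. Reciprocal gadgets also appear in the recent hardness proof of [16].

**Remark 5.1** For a CES Fisher market with $\sigma=k/l$, the variables $y_j=p_j^{1/l}$ turn (4.1) into

$$y_j^k=\sum_i\frac{b_ic_{ij}}{\sum_hc_{ih}y_h^{l-k}},\qquad j=1,\dots,L.$$

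By (5.1) and repeated squaring, both sides can be built from affine operations and $O(N+L\log(k+l))$ reciprocals of positive quantities. Each reciprocal requires one pair $x_is_i=1$ and one linear equation. Including the reciprocals of the $y_j$ enforces $y>0$. So the market is a WLCP of this size with $m=L$, $w=\mathbf 1$ and data in $\Omega$. For the markets of Lemma 4.3, this WLCP cannot be column sufficient.

The class FIXP of Etessami and Yannakakis [12] consists of the search problems reducible to finding an exact fixed point of a continuous self-map of a polytope, given by a circuit with rational constants, arithmetic operations, $\max$, $\min$ and roots. Reductions run in polynomial time and recover each coordinate of a solution as a rational affine function of one coordinate. Computing a Nash equilibrium of a three-player game is FIXP-complete [12].

**Theorem 5.1** *Consider the WLCPs*

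$$x\ge0,\quad s=Mx+q\ge0,\quad xs=w, \tag{5.2}$$

*with rational data, where $M$ has nonnegative entries and unit diagonal. Every such problem has a solution. Computing one is FIXP-complete, even if $w\in\{0,1\}^n$.*

*Proof* Put $\psi_c(t):=(t+\sqrt{t^2+4c})/2$. Then (5.2) is equivalent to

$$x_i=\psi_{w_i}\Big(-q_i-\sum_{j\ne i}M_{ij}x_j\Big),\qquad i=1,\dots,n. \tag{5.3}$$

The right side maps the box $\prod_i[0,|q_i|+w_i+1]$ continuously into itself. This gives existence and membership in FIXP. We prove hardness in three parts.

**Part 1.** Consider any system

$$\xi_i=\min\{B_i,\psi_{w_i}(\ell_i(\xi))\}, \tag{5.4}$$

with $B_i>0$ and affine functions $\ell_i$. Replace each equation by

$$\zeta_i=\psi_{w_i}(\ell_i(\xi)),\qquad\bar\xi_i=\psi_0(B_i-\zeta_i),\qquad\xi_i=\psi_0(B_i-\bar\xi_i).$$

Since $\zeta_i\ge0$, the last two equations give $\xi_i=B_i-\bar\xi_i=\min\{B_i,\zeta_i\}$. In each $\ell_i$, replace every $\xi_j$ that has a positive coefficient by $B_j-\bar\xi_j$. Every argument now has nonpositive coefficients and omits the variable that it defines. So (5.4) reduces to (5.3).

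Write $\Pi_B$ for the projection onto $[0,B]$. For $w_i=0$, equation (5.4) reads $\xi_i=\Pi_{B_i}(\ell_i(\xi))$.

**Part 2.** Let $u$ be an affine expression known to lie in $[1,6]$. Add three variables with the equations

$$h=\Pi_6(h+u-f),\qquad f=\min\{7,\psi_1(h)\},\qquad g=\min\{1,\psi_1(-h)\},$$

which have the form (5.4). Since $h\in[0,6]$, we have $f=\psi_1(h)$ and $g=\psi_1(-h)=1/f$.

If $f<u$, then $h=6$ and $f=3+\sqrt{10}>6$, which is impossible. If $f>u$, then $h=0$ and $f=1$, which is also impossible. Hence $f=u$ and $g=1/u$.

For $u\in[1,3]$, the number $u':=12(1/u-1/(u+1))$ lies in $[1,6]$, and $u^2=12/u'-u$. For variables $\pi,\pi'\in[0,1]$ we have

$$2\pi\pi'=(1+\pi+\pi')^2-(1+\pi)^2-(1+\pi')^2+1.$$

So a constant number of equations (5.4), with weights $0$ and $1$, makes $\pi\pi'$ available as an affine expression.

**Part 3.** Take a three-player game with rational payoffs. Let $\pi_{jr}\in[0,1]$ be the weight that player $j$ puts on strategy $r$. The payoff of this strategy is a bilinear form in the weights of the other two players. Multiply all these forms by a positive rational of polynomial length and add $1/2$, so that the resulting functions $U_{jr}(\pi)$ lie in $(0,1)$ on the whole cube. By Part 2, the system

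$$\pi_{jr}=\Pi_1\big(\pi_{jr}+U_{jr}(\pi)-\lambda_j\big),\qquad\lambda_j=\Pi_1\Big(\lambda_j+\sum_r\pi_{jr}-1\Big)$$

can be written in the form (5.4) in polynomial time.

Consider any solution. If $\sum_r\pi_{jr}>1$, then $\lambda_j=1$, which forces $\pi_{jr}=0$ for all $r$. If $\sum_r\pi_{jr}<1$, then $\lambda_j=0$, which forces $\pi_{jr}=1$ for all $r$. Both are contradictions, so $\sum_r\pi_{jr}=1$.

If $\pi_{jr}>0$ and $r'\ne r$, then $\pi_{jr'}<1$. The projection equations give

$$U_{jr'}(\pi)\le\lambda_j\le U_{jr}(\pi).$$

Thus $\pi$ is a Nash equilibrium. Its entries are coordinates of the solution of the WLCP, which proves FIXP-hardness. $\square$

## 6 Conclusions

We determined which numbers monotone WLCPs can express exactly. One uniquely solvable problem gives precisely the totally real numbers, and finite sequences of such problems, combined with arithmetic and radicals, are governed by Theorem 3.1. Under Assumption A, this leaves four CES exponents for Fisher markets and three for exchange economies. Nonmonotone WLCPs express all real algebraic numbers and all problems in FIXP. So methods that do not assume monotonicity, such as those of [19, 20, 23], address equilibrium problems that have no exact monotone formulation.

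These results do not exclude approximation by monotone WLCPs. It remains open whether exchange economies with $\rho=-1$ have an exact monotone formulation of polynomial size.
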